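\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\boldsymbol{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cls}{\mathcal{C}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A short proof that determinants of interval matrices\\ are hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hor\'a\v{c}ek, Hlad\'ik and Mat\v{e}jka showed that it is NP-hard to enclose the determinant of an interval matrix with a fixed relative error less than one, or with any fixed absolute error. Their argument depends on the hardness of checking regularity. Here both results are obtained directly from the partition problem. One explicit interval matrix, one inequality and a parity argument suffice, and NP-completeness of the partition problem is the only complexity result used. The matrix has all radii equal to one, and its midpoint is a nonnegative symmetric positive definite integer matrix.
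\end{abstract}

\section{Introduction}

An enclosure of the determinant of an interval matrix can certify that a matrix with uncertain coefficients is nonsingular. Such enclosures have been applied in robotics, in computer graphics and to Chebyshev systems; references are collected in \cite{HHM}. In that paper Hor\'a\v{c}ek, Hlad\'ik and Mat\v{e}jka proved that computing them is NP-hard if a relative error $\varepsilon<1$ or a fixed absolute error must be guaranteed. They start from Rohn's theorem on the hardness of checking regularity, and most of the work lies in the proof of that theorem.

In this note we give a direct proof. To a vector $w$ of nonnegative integers of even length $n$ we assign the midpoint matrix
$$ nI+2ww^T $$
and let each coefficient vary by at most $1$. If the coefficients of $w$ can be split into two groups of equal sum, one of the resulting matrices is singular. If they cannot, all the determinants are at least $2^{n-1}$. Both hardness results follow at once from this gap.

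We first fix the notation and review the earlier arguments. Section~\ref{sec:approx} contains the whole proof. Section~\ref{sec:special} adds two by-products, for symmetric interval matrices and for matrices with small coefficients.

\section{Basic notation and definitions}

All interval matrices below are square, and they are printed in boldface. The interval matrix with midpoint $A_c$ and radius $A_\Delta\geq0$ is the set
$$ \A=[A_c-A_\Delta,\,A_c+A_\Delta]=\{A\in\R^{n\times n} \mid |A-A_c|\leq A_\Delta\}, $$
with the absolute value and the inequality taken entry by entry. It is \emph{regular} if it contains no singular matrix. We write $I$ for the identity matrix and $E$ for the matrix of ones. Sums and products of intervals are the sets of sums and products of their elements. Algorithms read and return rational numbers written in binary.

\begin{definition}[Interval determinant]
The determinant of $\A$ is the compact interval $\det(\A)=\{\det(A)\mid A\in\A\}$. Its lower endpoint is denoted by $\ul{\det(\A)}$.
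\end{definition}

\begin{definition}[The class $\cls$]
The class $\cls$ consists of the interval matrices $[A_c-E,\,A_c+E]$ in which $A_c$ is a symmetric positive definite matrix with nonnegative integer coefficients.
\end{definition}

\begin{definition}[Partition]
A \emph{partition} of a vector $w$ of $n$ nonnegative integers is a vector $s\in\{-1,1\}^n$ with $w^Ts=0$.
\end{definition}

Appending zeros to $w$ has no effect on the existence of a partition.

\section{What was known before}

The following classical theorem \cite{Karp,GJ} is the only result of this section on which our proof depends.

\begin{theorem}\label{th:karp}
Deciding whether a given vector of nonnegative integers has a partition is NP-complete.
\end{theorem}

The argument in \cite{HHM} uses a different starting point: checking regularity of $[A-E,A+E]$ is coNP-complete for rational nonnegative symmetric positive definite $A$. This is Rohn's refinement \cite{Rohn96} of a theorem of Poljak and Rohn \cite{PR}; the proof of the latter is presented in \cite{Foniok}. The route has three stages.
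\begin{enumerate}
\item The maximum cut problem is reduced to maximizing $z^TMy$ over sign vectors $y,z$, for a diagonally dominant matrix $M$.
\item A criterion for singularity of interval matrices converts this to a regularity question whose midpoint is a multiple of $M^{-1}$. The midpoint is then shown to be nonnegative and positive definite.
\item Regularity is read off from the signs of an enclosure \cite{HHM}. For the absolute error, denominators are cleared first and one row is multiplied by $2\varepsilon$.
\end{enumerate}
The rescaling in the last stage generally changes the radius, so the algorithm is there applied to a matrix that is no longer of the form $[A_c-E,A_c+E]$. Our proof needs no singularity criterion, no matrix inverse and no rescaling, and it never leaves the class $\cls$.

The closest earlier construction is that of Nemirovskii \cite{Nem}, who derived the hardness of regularity and of positive semidefiniteness from the partition problem. The idea of encoding an instance in a rank one perturbation of the identity is his. He borders such a real matrix with interval vectors, so his radius matrix is not $E$. More recently, Colbrook and Stepaniants \cite{CS} used the partition problem to show that the exact determinant of a tridiagonal interval matrix is NP-hard to compute.

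Three smaller ingredients are also borrowed. The estimate $x^TAx\geq x^TA_cx-|x|^TA_\Delta|x|$ is standard in the study of positive definite interval matrices \cite{Rohn94}. The parity argument is the familiar one showing that $2^{n-1}$ divides the determinant of a $\pm1$ matrix of order $n$. Testing the sign of an enclosure, with integrality providing a gap, comes from \cite{HHM}. What we add is the observation that, with the midpoint $nI+2ww^T$ and the radius $E$, the estimate becomes a sum of squares and parity alone makes the gap large.

\section{Approximations}\label{sec:approx}

For a vector $w$ of $n$ nonnegative integers we put
\begin{equation}\label{eq:matrix}
A_c=nI+2ww^T,\qquad \A=[A_c-E,\,A_c+E].
\end{equation}
This interval matrix is computable from $w$ in polynomial time. It belongs to $\cls$, because $ww^T$ is a nonnegative positive semidefinite integer matrix.

\begin{lemma}[Gap]\label{lem:gap}
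Let $n$ be even and let $\A$ be given by \eqref{eq:matrix}. If $w$ has a partition, then $0\in\det(\A)$. Otherwise $\ul{\det(\A)}\geq2^{n-1}$.
\end{lemma}

\begin{proof}
If $s$ is a partition, then $A_c-ss^T\in\A$ is singular, since $(A_c-ss^T)s=ns-ns=0$.

Suppose that $w$ has no partition. For all $A\in\A$ and $x\in\R^n$ we have
\begin{equation}\label{eq:squares}
x^TAx\ \geq\ 2(w^Tx)^2+n\sum_i x_i^2-\Big(\sum_i|x_i|\Big)^2
\ =\ 2(w^Tx)^2+\sum_{i<j}\big(|x_i|-|x_j|\big)^2 .
\end{equation}
If $Ax=0$ held for some $x\neq0$, all the squares on the right would vanish and $x/|x_1|$ would be a partition. Hence the determinant has no zero on the convex set $\A$. It is positive at $A_c$, so it is positive on all of $\A$.

The determinant is affine in each coefficient. Starting from a matrix that minimizes it over $\A$, we can therefore move the coefficients one by one to endpoints of their intervals without increasing it. The coefficients of $A_c$ are even, so we reach a minimizer whose coefficients are all odd. Subtracting its first row from the others produces $n-1$ rows of even integers. Thus $\ul{\det(\A)}$ is a positive multiple of $2^{n-1}$.
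\end{proof}

The next two statements contain Theorems 4.1 and 4.2 of \cite{HHM}, since every matrix in $\cls$ satisfies the assumptions made there.

\begin{theorem}[Relative approximation]\label{th:rel}
Fix $0<\varepsilon<1$. Suppose that a polynomial time algorithm returns, for every $\A\in\cls$, an interval $[\ul{a},\ol{a}]$ with
$$ \det(\A)\subseteq[\ul{a},\ol{a}]\subseteq[1-\varepsilon,1+\varepsilon]\cdot\det(\A). $$
Then $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Given $w$, append a zero if needed to make its length $n$ even, and run the algorithm on \eqref{eq:matrix}. By Lemma~\ref{lem:gap}, we get $\ul{a}\leq0$ if $w$ has a partition, and $\ul{a}\geq(1-\varepsilon)2^{n-1}>0$ if it has none. This decides the problem of Theorem~\ref{th:karp} in polynomial time.
\end{proof}

\begin{theorem}[Absolute approximation]\label{th:abs}
Fix $\varepsilon>0$. Suppose that a polynomial time algorithm returns, for every $\A\in\cls$, an interval $[\ul{a},\ol{a}]$ with
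$$ \det(\A)\subseteq[\ul{a},\ol{a}]\subseteq\det(\A)+[-\varepsilon,\varepsilon]. $$
Then $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Append zeros to $w$ until its length $n$ is even and $2^{n-1}>\varepsilon$. Their number is bounded in terms of $\varepsilon$ alone. Run the algorithm on \eqref{eq:matrix}. By Lemma~\ref{lem:gap}, we get $\ul{a}\leq0$ if $w$ has a partition, and $\ul{a}\geq2^{n-1}-\varepsilon>0$ if it has none. Theorem~\ref{th:karp} applies again.
\end{proof}

The last proof also covers an absolute error $\varepsilon(n)$ that depends on the order of the matrix, provided that $\varepsilon(n)<2^{n-1}$ for all $n$.

\begin{example}
The vector $w=(1,1)^T$ has a partition and $w=(1,2)^T$ has none. The corresponding interval determinants are
$$
\det\begin{pmatrix}[3,5]&[1,3]\\ {[1,3]}&[3,5]\end{pmatrix}=[0,24],
\qquad
\det\begin{pmatrix}[3,5]&[3,5]\\ {[3,5]}&[9,11]\end{pmatrix}=[2,46].
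$$
The second one attains the bound of Lemma~\ref{lem:gap} for $n=2$.
\end{example}

\section{Approximations -- special cases}\label{sec:special}

The same proof yields two variants of the theorems.

\subsection{Symmetric matrices}

Let $\A^S$ be the set of symmetric matrices in $\A$, and let $\det(\A^S)$ be the set of their determinants.

\begin{proposition}
Theorems \ref{th:rel} and \ref{th:abs} hold with $\det(\A^S)$ in place of $\det(\A)$.
\end{proposition}

\begin{proof}
The singular matrix $A_c-ss^T$ is symmetric and $\A^S\subseteq\A$. Hence both assertions of Lemma~\ref{lem:gap} hold for $\det(\A^S)$, and the two proofs apply unchanged.
\end{proof}

\subsection{Matrices with small coefficients}

The partition problem is easy when its numbers are polynomially bounded, but our argument does not depend on large numbers. To see this we use the positive one-in-three satisfiability problem: given a family of three-element subsets of a finite set, decide whether some set meets each of them in exactly one element. This problem is NP-complete \cite{Schaefer,GJ}.

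\begin{proposition}
Theorems \ref{th:rel} and \ref{th:abs} hold even if the algorithm is required to work only for those $\A\in\cls$ whose midpoint coefficients are at most $n^3$, where $n$ is the order of $\A$.
\end{proposition}

\begin{proof}
Let $T_1,\dots,T_m$ be distinct three-element subsets of $\{2,\dots,n\}$. By adding unused elements we may assume that $n$ is even and $2^{n-1}>\varepsilon$. Let $W$ be the $m\times n$ matrix whose $k$-th row is the indicator vector of $\{1\}\cup T_k$. A sign vector $s$ with $s_1=1$ satisfies $Ws=0$ if and only if $\{i\mid s_i=1\}$ meets each $T_k$ exactly once. Since $s$ can be replaced by $-s$, the instance is solvable if and only if $Ws=0$ for some $s\in\{-1,1\}^n$.

Take $A_c=nI+2W^TW$ with radius $E$. This interval matrix lies in $\cls$, and the coefficients of $A_c$ are at most $n+2m\leq n^3$. The proof of Lemma~\ref{lem:gap} goes through with $Ws=0$ in place of $w^Ts=0$, and with $\|Wx\|_2^2$ in place of $(w^Tx)^2$ in \eqref{eq:squares}. For either kind of approximation, the instance is therefore solvable if and only if $\ul{a}\leq0$.
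\end{proof}

\section{Conclusion}

For even $n$, the interval matrix with midpoint $nI+2ww^T$ and unit radii contains a singular matrix when $w$ has a partition, and has all determinants at least $2^{n-1}$ when it has none. This one fact proves NP-hardness of enclosing an interval determinant with a fixed relative error below one or with any fixed absolute error. In both cases the midpoint may be restricted to nonnegative symmetric positive definite integer matrices. The hardness of checking regularity for such matrices, from which the earlier argument started, is also an immediate consequence of Lemma~\ref{lem:gap}.

\begin{thebibliography}{99}

\bibitem{CS}
M.~J. Colbrook and G.~Stepaniants.
Numerical linear algebra, explained: twenty problem resolutions.
arXiv:2611.40370, 2026, Section 14.

\bibitem{Foniok}
J.~Foniok.
P-matrix recognition is co-NP-complete.
arXiv:0710.3519, 2007.

\bibitem{GJ}
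M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
Freeman, San Francisco, 1979. Problems SP12 and LO4.

\bibitem{HHM}
J.~Hor\'a\v{c}ek, M.~Hlad\'ik, and J.~Mat\v{e}jka.
Determinants of interval matrices.
\emph{Electron. J. Linear Algebra}, 33:99--112, 2018.
Statements and proofs are cited from the version arXiv:1809.03736.

\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, New York, 1972.

\bibitem{Nem}
A.~Nemirovskii.
Several NP-hard problems arising in robust stability analysis.
\emph{Math. Control Signals Systems}, 6:99--105, 1993.

\bibitem{PR}
S.~Poljak and J.~Rohn.
Checking robust nonsingularity is NP-hard.
\emph{Math. Control Signals Systems}, 6:1--9, 1993.

\bibitem{Rohn94}
J.~Rohn.
Positive definiteness and stability of interval matrices.
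\emph{SIAM J. Matrix Anal. Appl.}, 15:175--184, 1994.

\bibitem{Rohn96}
J.~Rohn.
Checking properties of interval matrices.
Technical Report 686, Institute of Computer Science, Academy of Sciences of the Czech Republic, Prague, 1996.

\bibitem{Schaefer}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{Proceedings of the Tenth Annual ACM Symposium on Theory of Computing}, pages 216--226, 1978.

\end{thebibliography}

\end{document}
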